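# Fourth Moments Learn Incoherent Deep Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning recovers one layer of hidden features from unlabeled data. We study a stack of $L$ orthogonal dictionaries separated by smooth, odd nonlinearities, which may be noisy and non-invertible. We show that every such network with mutually incoherent layers can be recovered to any accuracy in polynomial time, with an exponent that does not depend on $L$. The weights need not be random, smoothed, or sparse. At any fixed depth, coherence $1/\mathrm{polylog}(n)$ and $\widetilde O(n^4\varepsilon^{-2})$ samples suffice. With smaller coherence the depth may grow with $n$, and for contractive noisy units our range of depths is optimal up to a $\log\log n$ factor. The algorithm never estimates a hidden code. It relies on a structure theorem: the fourth cumulant of the output is close to a sum of $L$ orthogonal tensors, one per layer.

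## 1 Introduction

Dictionary learning (DL) asks for a basis $A$ in which observations $y=Ax$ have sparse coefficients. The one-layer problem is well understood. Spielman et al. (2012) solved it for very sparse coefficients, Sun et al. (2015) reached linear sparsity, and Bai, Jiang and Sun (2018) showed that subgradient descent on the $\ell_1$ objective recovers *every* orthogonal dictionary. The last authors regard DL as a one-layer network and ask how nonlinear transformations can be learned.

Depth creates two obstacles. First, the coefficients of one layer are computed by the layers before it, so they are dependent in a way determined by the unknown weights. The usual remedy is to assume that the weights are random. Second, layerwise algorithms decode the hidden units and then recurse. If a layer thresholds its input or adds noise, decoding may be impossible even when all weights are known.

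### 1.1 Our contribution

We remove both obstacles for networks of the form
$$
h_0\sim \mathsf N(0,I_n),\qquad x_k=\phi(h_{k-1},\xi_k),\qquad h_k=A_kx_k\quad(1\le k\le L),\qquad y=h_L. \tag{1.1}
$$
The $A_k$ are fixed, unknown orthogonal matrices, and the $\xi_k$ are independent standard Gaussian vectors. The known unit $\phi$ acts coordinatewise. Only independent copies of $y$ are observed. When $\phi$ is a smooth thresholding function, the $x_k$ are sparse codes.

Define the *effective dictionaries* and their *mutual coherence* by
$$
U_k=A_LA_{L-1}\cdots A_k,\qquad \mu=\max_{j\ne k}\|U_j^\top U_k\|_{\max}.
$$
For $L=1$ we set $\mu=0$.

**Theorem 1.1 (Informal version of Theorem 3.1).** *Fix a smooth, odd, nondegenerate unit and a depth $L$. Every network (1.1) with $\mu\le1/\mathrm{polylog}(n)$ can be recovered from $\widetilde O(n^4\varepsilon^{-2})$ samples in time $\mathrm{poly}(n,1/\varepsilon)$. Each $A_k$ is found to operator-norm error $\varepsilon$, up to signed permutations of the hidden units. The degree of the polynomial does not depend on $L$.*

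The hypothesis is deterministic. It covers stacks of mutually unbiased bases, and it holds with high probability for Haar weights. It also permits highly structured weights, such as block-diagonal matrices with blocks of polylogarithmic size.

If $\mu\le n^{-c}$, we can take depth $c'\sqrt{\log n}$ for any admissible unit. For units that are $1$-Lipschitz in $h$, we can take depth $c'\log n/\log\log n$. For contractive units with Gaussian input noise, depth much larger than $\log n$ requires superpolynomially many samples (Proposition 3.6).

Section 2 fixes the setup. Section 3 states the main theorem and its components, and Section 4 explains the two central arguments. Complete proofs are in the appendices.

### 1.2 Related work

**Dictionary learning and tensor methods.** Fourth cumulants are a standard tool for one-layer models (Anandkumar et al., 2014; Auddy and Yuan, 2023). Our initialization uses the random-contraction rounding of Ma et al. (2016) and Schramm and Steurer (2017). Our refinement resembles the $\ell_4$ iteration of Zhai et al. (2020), corrected by simulated moments in the sense of McFadden (1989).

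**Learning generative networks.** The closest result is that of Arora et al. (2014), who learn deep threshold networks with sparse random weights by decoding each layer. Allen-Zhu and Li (2021) learn hierarchical generators under a super-resolution structure with sparse hidden activations. Wu et al. (2019) treat one ReLU layer, and Chen et al. (2022b) treat smoothed polynomial transformations. Without structural assumptions, even one hidden layer is hard for statistical query algorithms (Chen et al., 2022a). Xu et al. (2024) prove identifiability of sparse sources under piecewise linear mixing, without a running-time guarantee. To our knowledge, no earlier polynomial-time algorithm recovers a deep nonlinear generator from its outputs when its orthogonal weights are only assumed incoherent.

**Related techniques.** Products of weight matrices also appear in the "entangled weights" of Fiedler et al. (2023), which are obtained by querying a network. Our analysis uses Lindeberg's replacement principle and the iterated integration by parts of Nourdin and Peccati (2010). It applies the Poincaré inequality repeatedly, as in Chatterjee (2009) and Adamczak and Wolff (2015).

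## 2 Preliminaries

**Problem setup.** Let $n\ge3$. The unit $\phi:\mathbb R^2\to\mathbb R$ is smooth, each derivative of positive order is bounded, and $\phi(-h,-\xi)=-\phi(h,\xi)$. For independent standard Gaussians $g,\xi$ and $\zeta=\phi(g,\xi)$, we assume
$$
\mathbb E\zeta^2=1,\qquad a\doteq\mathbb E\,\partial_h\phi(g,\xi)\ne0,\qquad \kappa\doteq\mathbb E\zeta^4-3\ne0.
$$
Since $a=\mathbb E g\zeta$ and $\zeta$ is not Gaussian, $|a|<1$. Put
$$
\beta=\sup|\partial_h\phi|,\qquad K=1+\beta+\dots+\beta^L .
$$

One example is $\phi=s(\alpha h+\sqrt{1-\alpha^2}\,\xi)$ with $0<\alpha\le1$. Here $s$ is smooth, odd, nondecreasing, zero on $[-b,b]$, affine near infinity, and normalized. If $\mathbb P(|g|>b)<1/3$, then $\kappa>0$ by Cauchy–Schwarz. A rescaled $\tanh(h)$ is another example.

We parametrize networks by $U=(U_1,\dots,U_L)$, so $A_k=U_{k+1}^\top U_k$ with $U_{L+1}=I$. Replacing each $U_k$ by $U_k\Pi_k$, for signed permutations $\Pi_k$, leaves the law of $y$ unchanged. The true parameter is $U^\star$.

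**Tensors.** For a symmetric fourth-order tensor $T$, let $\|T\|$ be the operator norm of its $n\times n^3$ flattening. Let $\|T\|_{\rm inj}$ be its maximum on four unit vectors. For a matrix $V$ with unit columns $v_i$, let $T[V]$ have columns $T(v_i,v_i,v_i,\cdot)$. Then
$$
\|T\|_{\rm inj}\le\|T\|,\qquad \|T[V]\|\le\|T\|\|V\|,\qquad \operatorname{col}(T[V])\le\|T\|_{\rm inj}. \tag{2.1}
$$

**Notation.** For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. We write $\operatorname{row}(P)$ and $\operatorname{col}(P)$ for the largest Euclidean row and column norms, and $\operatorname{col}_4(P)$ for the largest $\ell_4$ column norm. Entrywise products and powers use $\circ$.

Constants $C,c$ depend only on $\phi$. The symbol $\Lambda$ denotes a quantity $(CK\log n)^{CL}$, and $X\lesssim Y$ means $X\le CK^CY$. In both, $C$ may change between occurrences.

## 3 Main Result

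**Theorem 3.1 (Recovering a deep dictionary).** *There are constants $C,C'$ such that the following holds with $\Lambda_*=(CK\log n)^{CL}$. Let $\varepsilon\in(0,1)$, and suppose that*
$$
\mu(U^\star)\le\Lambda_*^{-1},\qquad m\ge\Lambda_*n^4\varepsilon^{-2}.
$$
*Given $m$ samples from (1.1), a randomized algorithm returns orthogonal matrices $\widehat A_1,\dots,\widehat A_L$ in time $(n/\varepsilon)^{C'}$. With probability at least $1-1/n$,*
$$
\|\widehat A_k-\Pi_{k+1}^\top A_k\Pi_k\|\le\varepsilon\qquad(1\le k\le L)
$$
*for some signed permutations $\Pi_1,\dots,\Pi_L$, with $\Pi_{L+1}=I$.*

Time counts arithmetic operations, Gaussian draws, and evaluations of $\phi$. The proof has three steps.

1. Show that the output cumulant is close to a sum of orthogonal tensors (Section 3.1).
2. Decompose that sum to approximate every layer (Section 3.2).
3. Remove the remaining bias by comparing the data with samples from the current estimate (Section 3.3).

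### 3.1 Structure of the population cumulant

Let $T(U)$ be the fourth cumulant tensor of $y$. Define
$$
M(U)=\sum_{k=1}^L\lambda_k\sum_{i=1}^n(U_ke_i)^{\otimes4},\qquad \lambda_k=\kappa a^{4(L-k)},\qquad E(U)=T(U)-M(U).
$$
We use the coherence measure $\varrho(U)=\max_{j\ne k}\operatorname{col}_4(U_j^\top U_k)$, which satisfies $\varrho\le\sqrt\mu\le1$.

**Theorem 3.2 (One orthogonal tensor per layer).** *For every stack of orthogonal matrices,*
$$
\|E(U)\|\le\Lambda\varrho(U)^{1/2},\qquad \|E(U)\|_{\rm inj}\le\Lambda\varrho(U)^2 .
$$

We also need the remainder to vary slowly with the weights. Fix $\omega=(C_0K\log n)^{-C_0L}$, where $C_0$ is large enough that $\Lambda\omega^{1/8}$ is below a small constant for every $\Lambda$ in the proofs. None of those $\Lambda$ depends on $C_0$. Define the matrix norm
$$
\|P\|_\omega=\max\{\|P\|,\ \operatorname{col}(P)/\omega\}.
$$

**Proposition 3.3 (Stability of the remainder).** *Suppose $\mu(U^\star)\le\omega^{16}$ and $U_k^\star=U_ke^{\Omega_k}$, where each $\Omega_k$ is skew-symmetric and $\|\Omega_k\|_\omega\le r\le\omega^2$. Then*
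$$
\|E(U^\star)-E(U)\|\le\Lambda\omega^{1/8}r,\qquad \|E(U^\star)-E(U)\|_{\rm inj}\le\Lambda\omega^2r .
$$

### 3.2 Approximating all layers

**Proposition 3.4 (Initialization).** *There is a constant $C$ with the following property. Suppose we know $\delta>0$ and a symmetric tensor $\widehat T$ such that*
$$
\mu(U^\star)\le\delta,\qquad\|\widehat T-M(U^\star)\|\le\delta,\qquad C^L\delta\le1 .
$$
*In time $(nL)^C\log(2/\delta)$ we can find, with probability at least $1-n^{-2}$, orthogonal matrices satisfying $\|U_k-U_k^\star\Pi_k\|\le C^L\delta$ for some signed permutations $\Pi_k$.*

### 3.3 Recovering all layers to arbitrary accuracy

Let $\widehat T$ estimate the cumulant of the data. Given the current $U$ and an error bound $r$, one refinement step proceeds as follows.

1. Simulate the network $U$ and compute an estimate $\widetilde T$ of $T(U)$.
2. For every $k$, form $P_k=\lambda_k^{-1}U_k^\top(\widehat T-\widetilde T)[U_k]$.
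3. Find a skew-symmetric $\widehat\Omega_k$ minimizing $\|P_k-\widehat\Omega_k\|_\omega$ to within $\omega r$. This is a semidefinite program.
4. Set $U_k^+=U_ke^{\widehat\Omega_k}$.

**Theorem 3.5 (Each step halves the error).** *Assume the hypotheses of Proposition 3.3, and suppose that $\|\widehat T-T(U^\star)\|$ and $\|\widetilde T-T(U)\|$ are at most $\omega^2r$. Then $U_k^\star=U_k^+e^{\Omega_k^+}$, with $\Omega_k^+$ skew-symmetric and $\|\Omega_k^+\|_\omega\le r/2$.*

### 3.4 A limit on the depth

**Proposition 3.6.** *Let $\phi(h,\xi)=s(\alpha h+\sigma\xi)$ with $\sigma>0$ and $\beta<1$. For $n\ge C$ and $2\le L\le n$, there are two networks with $\mu\le C\sqrt{\log n/n}$ such that any estimator attaining error $1/2$ with probability $2/3$ on both needs $m\ge c\beta^{-2L}/n$ samples.*

## 4 Proof Highlights

### 4.1 Resetting one layer at a time

We never describe the joint law of a dependent code $x_k$. Instead, observe that if $x_1$ is replaced by a Gaussian vector, then $A_1x_1$ is Gaussian and $x_2$ has independent coordinates. We can then replace $x_2$, and continue until the output is Gaussian.

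The cumulant is therefore a sum of $L$ increments, each comparing two *product* distributions. Each increment has an exact formula involving four derivatives of the remaining network. Incoherence makes the terms with higher derivatives small. The term with four first derivatives contributes $\lambda_k\sum_i(U_ke_i)^{\otimes4}$.

### 4.2 From a small remainder to a small derivative

A function that is small on an interval and has a bounded second derivative has a small first derivative. The difficulty is that a perturbation of size $s$ can increase the coherence by order $s$. A remainder bound linear in the coherence would therefore give nothing.

The two estimates of Theorem 3.2 resolve this together. The quadratic injective bound makes the *columns* of the next error much smaller than the present operator-norm error. A perturbation with small columns barely changes the coherence, so the weaker flattening bound then contracts its operator norm. The norm $\|\cdot\|_\omega$ tracks both effects.

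## 5 Discussion

**Other units and weights.** Smoothness, oddness, and orthogonality are all used. The theorem does not cover ReLU units or rectangular layers. Its sparse codes are smooth images of Gaussians, so the Bernoulli–Gaussian law is not literally a special case.

**Local search.** Our initialization is spectral. It remains open whether randomly initialized descent on a natural objective recovers these networks, as it does for one layer.

**Depth and sample size.** We have not optimized the factor $n^4$. A $\log\log n$ gap in depth remains for contractive noisy units, and we do not know the largest learnable depth for expanding units.

## Appendix A Technical tools

### A.1 Matrix inequalities

Let $p_i$ be the columns of $P$, and let $q_i$ be vectors or tensors. Then
$$
\|P\circ Q\|\le\operatorname{row}(P)\operatorname{col}(Q),\qquad
\Big\|\sum_ip_i\otimes q_i\Big\|_F\le\|P\|\Big(\sum_i\|q_i\|_F^2\Big)^{1/2}. \tag{A.1}
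$$
The first follows from Cauchy–Schwarz in each row. The second is $\|PQ^\top\|_F\le\|P\|\|Q\|_F$. It implies that each $n\times n^3$ flattening of $\sum_ip_i\otimes q_i\otimes r_i\otimes s_i$ has norm at most $\|P\|\|Q\|\|R\|\|S\|$.

Bounding absolute row and column sums gives, for $|b|\le1$,
$$
\big\||P|^{\circ3}\big\|\le\|P\|_{\max}\|P\|^2,\qquad
\|P^{\circ3}-b^3I\|\le C(1+\|P\|)^2\|P-bI\|_{\max}. \tag{A.2}
$$

### A.2 Functions of Gaussian vectors

Let $Z$ be a smooth vector-valued function of a standard Gaussian vector, with derivatives of polynomial growth. Write $\nabla Z$ for its Jacobian and $\ell(Z)=\|\nabla Z\|$. Matrices and tensors are treated here as Euclidean vectors.

Pisier's inequality (Pisier, 1986) states that, in any norm, the $L^q$ norm of $Z-\mathbb EZ$ is at most $\pi/2$ times that of $(\nabla Z)g'$, where $g'$ is an independent standard Gaussian vector. Consequently,
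$$
\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\big\|\|\nabla Z\|_F\big\|_{L^q},\qquad
\big\|\|Z-\mathbb EZ\|_4\big\|_{L^q}\le C\sqrt q\,\big\|\|\nabla Z\|_{S_4}\big\|_{L^q}, \tag{A.3}
$$
for $q\ge2$ and $q\ge4$, respectively. Here $S_4$ is the Schatten norm, and we used $\sum_i(PP^\top)_{ii}^2\le\|P\|_{S_4}^4$.

For $q\ge\log n$, a maximum over at most $n^2$ variables costs only a constant factor in $L^q$. In particular, a centered $Z\in\mathbb R^n$ satisfies
$$
\big\|\|Z\|_\infty\big\|_{L^q}\le C\sqrt q\,\|\ell(Z)\|_{L^q}. \tag{A.4}
$$

For centered vectors, put $[Z_1]=Z_1$ and $[Z_1,Z_2]=Z_1\otimes Z_2-\mathbb EZ_1\otimes Z_2$. Define $[Z_1,Z_2,Z_3]$ by subtracting from $Z_1\otimes Z_2\otimes Z_3$ its mean and the three terms in which a pair is replaced by its mean. The joint fourth cumulant of centered vectors is then $\mathbb E\,Z_0\otimes[Z_1,Z_2,Z_3]$.

**Lemma A.1.** *For $r\le3$ and any square-integrable vector $Y$,*
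$$
\big\|\mathbb E\,Y\otimes[Z_1,\dots,Z_r]\big\|_F\le C\|Y\|_{L^2}\prod_{i=1}^r\|\ell(Z_i)\|_{L^8}.
$$
*Hence every $n\times n^3$ flattening of the joint cumulant of centered $Z_0,\dots,Z_3\in\mathbb R^n$ has norm at most $C\prod_{i=0}^3\|\ell(Z_i)\|_{L^8}$.*

*Proof.* Let $X$ be a linear map with $\|X\|_F=1$. The derivative of a bracket is the sum over $i$ of $\nabla Z_i$ tensored with the bracket omitting $Z_i$. By (A.3) and Hölder's inequality,
$$
\|X[Z_1,\dots,Z_r]\|_{L^q}\le C\sqrt q\sum_i\|\ell(Z_i)\|_{L^{2q}}\,\|X_i[Z_j:j\ne i]\|_{L^{2q}},
$$
where $X_i$ is a reshaping of $X$. Apply this with $q=2$ and then $q=4$, and use (A.3) for the final factor. Cauchy–Schwarz and duality give the first claim. For the second, take $Y=w^\top Z_0$ with $w$ a unit vector. ∎

### A.3 Interpolation

Let $f$ be a smooth function of $G=(g,\xi)$ with bounded derivatives. With $G'$ an independent copy of $G$, define
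$$
\mathcal Sf(G)=\Big\langle\nabla\phi(G),\ \int_0^1\mathbb E_{G'}\nabla f\big(sG+\sqrt{1-s^2}\,G'\big)\,ds\Big\rangle .
$$
This function is bounded, has bounded derivatives, and has parity opposite to that of $f$. The Gaussian covariance identity gives $\operatorname{Cov}(f,H(\zeta))=\mathbb E[\mathcal Sf\,H'(\zeta)]$. If $f$ is even, then $\mathbb E\mathcal Sf=0$, and a second application gives
$$
\operatorname{Cov}(f,H(\zeta))=\mathbb E[\mathcal S^2f\;H''(\zeta)]. \tag{A.5}
$$

Set $\gamma=\mathcal S^3\phi$, which is even. Since $\mathbb E\mathcal S\phi=\mathbb E\zeta^2=1$,
$$
\mathbb E\,\zeta H(\zeta)=\mathbb EH'(\zeta)+\mathbb E\,\gamma H'''(\zeta).
$$
Taking $H(z)=z^3$ shows that $\mathbb E\gamma=\kappa/6$.

Let $u_t\in\mathbb R^n$ have independent coordinates $\sqrt t\,\phi(G_i)+\sqrt{1-t}\,g_i'$, and put $\Gamma=(\gamma(G_i))_i$. Differentiate in $t$ and apply the last identity in each coordinate. The second-order terms cancel, leaving
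$$
\frac{d}{dt}\mathbb EF(u_t)=\frac t2\sum_i\mathbb E\big[\Gamma_i\,\partial_i^4F(u_t)\big]. \tag{A.6}
$$
This holds for smooth $F$ with derivatives of polynomial growth.

## Appendix B Proofs for Section 3.1

A *segment* $(j,k,t)$, with $j\le k$ and $t\in[0,1]$, starts the network at $x_j=u_t$ and stops at $h_k$. Let $R_q$ have columns $r_{q,i}=\partial_i^qh_k$, where derivatives are taken with respect to the input $x_j$.

Under simultaneous negation of all Gaussian variables, $h_k$, $R_2$, and $R_4\Gamma$ are odd. They are therefore centered.

Using the same derivative matrices at an intermediate layer $l$, define
$$
\rho_l=\max\big\{\operatorname{col}_4(R_1),\ \operatorname{row}(R_2),\ \|R_4\Gamma\|_\infty^{1/2}\big\},\qquad \rho=\max_{j\le l<k}\rho_l ,
$$
with $\rho=0$ when $j=k$. The output layer is excluded from this maximum.

### B.1 Pathwise derivative bounds

Let $\mathrm d$ denote differentiation in a unit direction, either in the underlying Gaussian variables or in the input $x_j$. Recall that $\nabla$ refers to the Gaussian variables.

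**Lemma B.1.** *At the output of every segment, for every $i$ and every fixed unit vector $w$,*
$$
\begin{aligned}
&\ell(h_k),\quad\|R_1\|,\quad\|R_2\|,\quad\|\mathrm dR_1\|_F&&\lesssim1,\\
&\|\nabla r_{1,i}\|_{S_4},\quad\|\mathrm dR_2\|_F,\quad\|\nabla(R_2^\top w)\|_F&&\lesssim\rho,\\
&\operatorname{col}(R_2),\quad\|R_3\|,\quad\|\mathrm dR_3\|_F,\quad\|R_4\|,\quad\|(\mathrm dR_4)\Gamma\|&&\lesssim\rho^2 .
\end{aligned}
$$

*Proof.* Let $D_q=\operatorname{diag}(\partial_h^q\phi(h_l,\xi_{l+1}))$ and $Q=R_1^{\circ2}$. Passing through one layer gives $R_q^+=A_{l+1}(D_1R_q+S_q)$, where
$$
\begin{aligned}
S_1&=0,\qquad S_2=D_2Q,\qquad S_3=3D_2(R_1\circ R_2)+D_3(R_1\circ Q),\\
S_4&=D_2(4R_1\circ R_3+3R_2^{\circ2})+6D_3(Q\circ R_2)+D_4Q^{\circ2}.
\end{aligned}
$$
Initially, $R_1=A_j$ and all higher derivatives vanish. Each quantity in the lemma satisfies a recursion $X^+\le\beta X+F$. Summing it costs a factor $K$, so it suffices to bound the forcing terms $F$. We do this in order of derivative. The chain rule first gives $\ell(h_l)\lesssim1$ and $\|\mathrm dD_q\|_F\lesssim1$.

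*First derivatives.* Clearly $\|R_1\|\lesssim1$. The forcing term $(\mathrm dD_1)R_1$ has Frobenius norm $\lesssim1$. The forcing for $\nabla r_{1,i}$ is $\operatorname{diag}(r_{1,i})$ times a matrix of operator norm $\lesssim1$. Its $S_4$ norm is $\lesssim\|r_{1,i}\|_4\le\rho$.

*Second derivatives.* At intermediate layers,
$$
\|Q\|\lesssim1,\qquad\operatorname{col}(Q)\le\rho^2,\qquad\operatorname{row}(Q)+\|\mathrm dQ\|_F\lesssim\rho .
$$
Together with $\|(\mathrm dD_q)P\|_F\lesssim\operatorname{row}(P)$, these give the bounds on $\|R_2\|$, $\operatorname{col}(R_2)$, and $\|\mathrm dR_2\|_F$.

For $\nabla(R_2^\top w)$, take the pathwise supremum over unit $w$, and put $v=A_{l+1}^\top w$. The forcing terms are
$$
R_2^\top(\mathrm dD_1)v,\qquad Q^\top(\mathrm dD_2)v,\qquad2(R_1\circ\mathrm dR_1)^\top D_2v .
$$
As linear maps of the direction, the first two have Frobenius norms $\lesssim\operatorname{row}(R_2)$ and $\lesssim\operatorname{row}(Q)$. The square of the third norm is at most
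$$
4\sum_i\|(D_2v)\circ r_{1,i}\|^2\,\|\nabla r_{1,i}\|^2\lesssim\rho^2 .
$$

*Third derivatives.* For $Z\in\{Q,R_2\}$, (A.1) gives $\|R_1\circ Z\|\lesssim\rho^2$. Also,
$$
\|\mathrm d(R_1\circ Z)\|_F\le\|\mathrm dR_1\|_F\operatorname{col}(Z)+\|R_1\|_{\max}\|\mathrm dZ\|_F\lesssim\rho^2 .
$$
These bound $\|R_3\|$ and then $\|\mathrm dR_3\|_F$.

*Fourth derivatives.* Each term of $S_4$ is a multiple of $D_q(Y\circ Z)$. Either $Y=Z=R_2$, or $Y=R_1$ and $Z\in\{R_3,\ R_1\circ R_2,\ R_1\circ Q\}$. In every case, the following four products are $\lesssim\rho^2$:
$$
\operatorname{row}(Y)\operatorname{col}(Z),\quad\operatorname{row}(Y)\operatorname{row}(Z),\quad\|\mathrm dY\|_F\operatorname{row}(Z),\quad\operatorname{row}(Y)\|\mathrm dZ\|_F .
$$
Since $\|\Gamma\|_\infty\le C$, they bound, up to constants, $\|Y\circ Z\|$, $\|(Y\circ Z)\Gamma\|_\infty$, $\|(\mathrm dY\circ Z)\Gamma\|$, and $\|(Y\circ\mathrm dZ)\Gamma\|$, respectively. The only remaining forcing term satisfies $\|(\mathrm dD_1)R_4\Gamma\|\lesssim\|R_4\Gamma\|_\infty\le\rho^2$. ∎

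### B.2 Incoherence passes to the random Jacobians

Fix $p=16\lceil\log n\rceil$. For a segment, put $N=a^{k-j}A_k\cdots A_j$.

**Lemma B.2.** *For every segment, every $i$, and every fixed unit vector $w$,*
$$
\|\rho\|_{L^p}+\|R_2^\top w\|_{L^p}+\|w^\top(R_1-N)e_i\|_{L^p}\le\Lambda\varrho,\qquad
\big\|\mathbb E[R_1\operatorname{diag}\Gamma]-\tfrac\kappa6N\big\|\le\Lambda\varrho^2 .
$$

*Proof.* Let $f_s$ be the supremum of $\|\rho\|_{L^p}$ over segments with $k-j\le s$. Thus $f_0=0$. Write $J_{j,t}=\mathbb ER_1$ for such a segment, with $k$ fixed.

Apply (A.6) to $w^\top R_1v$, for unit vectors $v,w$. Its right side is $\frac t2\mathbb E\,w^\top(\mathrm dR_4)\Gamma$, with $\mathrm d$ in the input direction $v$. Lemma B.1 gives
$$
\|J_{j,t}-J_{j,0}\|\lesssim f_s^2 .
$$

When $t=0$, the vector $h_j$ is standard Gaussian. For $j<k$, the chain rule therefore gives $J_{j,0}=\mathbb E[R_1D_1]A_j$. Here $R_1$ belongs to the segment $(j+1,k,1)$, and $D_1=\operatorname{diag}(\partial_h\phi(G_i))$. The function $\partial_h\phi$ is even. Applying (A.5) to each column, conditionally on the other variables, yields
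$$
\|\mathbb E[R_1D_1]-a\,\mathbb ER_1\|\le C\,\mathbb E\|R_3\|\lesssim f_s^2 .
$$
The same argument applies to $\operatorname{diag}\Gamma$, with $\kappa/6$ in place of $a$. Since $J_{k,t}=A_k$ and $|a|<1$, iteration gives
$$
\|\mathbb ER_1-N\|+\big\|\mathbb E[R_1\operatorname{diag}\Gamma]-\tfrac\kappa6N\big\|\lesssim\min\{f_s^2,1\}\le f_s . \tag{B.1}
$$

Next, Lemma B.1, (A.3), and (A.4) give
$$
\|\operatorname{col}_4(R_1-\mathbb ER_1)\|_{L^p}+\|w^\top(R_1-\mathbb ER_1)e_i\|_{L^p}+\|R_2^\top w\|_{L^p}\lesssim\sqrt p\,f_s,
\qquad
\big\|\|R_4\Gamma\|_\infty\big\|_{L^{p/2}}\lesssim\sqrt p\,f_s^2 . \tag{B.2}
$$
We used that $R_2$ and $R_4\Gamma$ are centered, and that $\ell(R_4\Gamma)\lesssim\rho^2$ because $\ell(\Gamma)\le C$.

If $k<L$, then $N=a^{k-j}U_{k+1}^\top U_j$, so $\operatorname{col}_4(N)\le\varrho$. Equations (B.1) and (B.2) now bound $\rho_k$ and show that
$$
f_{s+1}\lesssim\varrho+\sqrt p\,f_s .
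$$
After at most $L$ iterations, $f_s\le\Lambda\varrho$. Substitution in (B.1) and (B.2) completes the proof. ∎

### B.3 Proof of Theorem 3.2

The output of $(1,L,1)$ is the original $y$, and that of $(L,L,0)$ is Gaussian. The outputs of $(j,L,0)$ and $(j+1,L,1)$ have the same law. Hence
$$
T(U)=\sum_{j=1}^L\int_0^1\frac{d}{dt}T_{j,t}\,dt,
$$
where $T_{j,t}$ is the output cumulant of the segment $(j,L,t)$.

Fix such a segment. Write $y$ for its output and $\Sigma$ for its covariance. The derivative of $T_{j,t}$ equals the derivative of $\mathbb E[y^{\otimes4}-6\operatorname{sym}(\Sigma\otimes y\otimes y)]$ with $\Sigma$ held fixed. Here $\operatorname{sym}$ averages over permutations of the four slots. By (A.6) and the chain rule,
$$
\frac{d}{dt}T_{j,t}=\frac t2\operatorname{sym}\mathbb E\Big[24B_4+144\,y\otimes B_3+[y,y]\otimes B_2+4[y,y,y]\otimes B_1\Big], \tag{B.3}
$$
where
$$
\begin{aligned}
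B_4&=\sum_i\Gamma_ir_{1,i}^{\otimes4},&
B_3&=\sum_i\Gamma_i\,r_{1,i}\otimes r_{1,i}\otimes r_{2,i},\\
B_2&=36R_2(\operatorname{diag}\Gamma)R_2^\top+48R_1(\operatorname{diag}\Gamma)R_3^\top,\qquad&
B_1&=R_4\Gamma .
\end{aligned}
$$
Replacing $\mathbb EB_4$ by $\frac\kappa6\sum_i(Ne_i)^{\otimes4}$ and dropping the other terms gives exactly $M(U)$. We bound the resulting errors uniformly in $j$ and $t$.

**Injective norm.** Evaluate (B.3) on $w^{\otimes4}$, where $\|w\|=1$, and put $v_q=R_q^\top w$. Every fixed moment of $w^\top y$ is $\lesssim1$. By Lemma B.1,
$$
|B_3(w,w,w)|\lesssim\|v_1\|^2\|v_2\|_\infty\lesssim\rho^2,\qquad|w^\top B_2w|\lesssim\|v_2\|^2+\rho^2 .
$$
Also, (A.3) gives $\|w^\top B_1\|_{L^2}\le\Lambda\varrho^2$. By Lemma B.2, the last three terms of (B.3) contribute at most $\Lambda\varrho^2$.

For the first term, write $b=N^\top w$ and $f=v_1-b$. Then $\|b\|+\|f\|\lesssim1$, so
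$$
\sum_i\big|(b_i+f_i)^4-b_i^4-4b_i^3f_i\big|\lesssim\|f\|_\infty^2 .
$$
Lemma B.2 bounds both $\mathbb E\|f\|_\infty^2$ and $\|\mathbb E(\Gamma\circ f)\|$ by $\Lambda\varrho^2$. Thus $|E(U)(w,w,w,w)|\le\Lambda\varrho^2$. Polarization proves the injective bound.

**Flattening norm.** We insert a unit vector $w$ into each possible slot and bound the Frobenius norm of the result. Lemma B.1 and (A.1) give
$$
\ell(B_1)+\ell(B_2)+\ell(B_3)\lesssim\rho+\rho^2 .
$$
For $B_3$, each term of the derivative retains an undifferentiated factor $r_{1,i}$, which we use as $p_i$ in (A.1). The same inequalities show that inserting $w$ into any slot of $B_2$ or $B_3$ gives Frobenius norm $\lesssim\|R_2^\top w\|+\rho^2$.

The $B_1$ term is a multiple of the joint cumulant of $y,y,y,B_1$, so Lemma A.1 bounds it by $\Lambda\varrho$. For the $B_2$ and $B_3$ terms there are two cases.

- If $w$ occupies a slot of $B_q$, apply Lemma A.1 with the contracted $B_q$ as $Y$.
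- If $w$ occupies a slot of $y$, first replace $B_q$ by $B_q-\mathbb EB_q$, which does not change the expectation. Then apply Lemma A.1 with $Y=w^\top y$ and with the centered $B_q$ among the $Z_i$.

Both cases give $\Lambda\varrho$.

It remains to treat $B_4$. Put $z=\Gamma\circ R_1^\top w$, so $\|z\|\lesssim1$. With primes denoting an independent copy,
$$
\Big\|\mathbb E\sum_iz_i\big(r_{1,i}^{\otimes3}-(Ne_i)^{\otimes3}\big)\Big\|_F^2
=\mathbb E\,z^\top\big[(R_1^\top R_1')^{\circ3}-(R_1^\top N)^{\circ3}-(N^\top R_1')^{\circ3}+(N^\top N)^{\circ3}\big]z' .
$$
Apply Lemma B.2 conditionally on the other copy. Each of the four matrices being cubed is within $\Lambda\varrho$ of $N^\top N=a^{2(L-j)}I$, in the $L^p$ norm of its largest entry. By (A.2), the display is at most $\Lambda\varrho$.

Finally, $\|\mathbb Ez-\frac\kappa6N^\top w\|\le\Lambda\varrho^2$, and the tensors $(Ne_i)^{\otimes3}$ are orthogonal with norm at most one. The total error is at most $\Lambda\varrho^{1/2}$. ∎

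### B.4 Proof of Proposition 3.3

Set $U_k(s)=U_k^\star e^{-s\Omega_k/r}$ and $e(s)=E(U(s))$. Thus $U(0)=U^\star$ and $U(r)=U$. We first prove
$$
\sup_s\|e''(s)\|\le\Lambda. \tag{B.4}
$$

Dots denote derivatives in $s$. The matrices $\dot A_k$ and $\ddot A_k$ have norm at most $C$. At each layer,
$$
\dot x=D_1\dot h,\quad\ddot x=D_1\ddot h+D_2\dot h^{\circ2},\qquad
\dot h^+=\dot Ax+A\dot x,\quad\ddot h^+=\ddot Ax+2\dot A\dot x+A\ddot x .
$$
Differentiating in the Gaussian variables gives
$$
\begin{aligned}
\ell(\dot h^+)&\lesssim1+\ell(\dot h)+\|\dot h\|_\infty,\\
\ell(\ddot h^+)&\lesssim\ell(\ddot h)+\|\ddot h\|_\infty+\big(1+\ell(\dot h)+\|\dot h\|_\infty\big)^2 .
\end{aligned}
$$
Both $\dot h$ and $\ddot h$ are odd, so (A.4) applies. Iterate the first recursion in $L^{2p}$ and then the second in $L^p$. This bounds the $L^8$ norms of $\ell(\dot y)$ and $\ell(\ddot y)$ by $\Lambda$.

By multilinearity, the second derivative of $T(U(s))$ is a sum of joint cumulants of $y,\dot y,\ddot y$. Lemma A.1 bounds these by $\Lambda$. The second derivative of $M(U(s))$ is bounded by $C$, by (A.1). This proves (B.4).

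For $0\le s\le2$, each $U_k(s)$ is within $s$ of $U_k^\star$ in operator norm. Each of its columns has moved by at most $\omega s$. Hence
$$
\varrho(U(s))\le\omega^8+2s,\qquad\mu(U(s))\le5\omega .
$$
Theorem 3.2 gives $\|e(s)\|_{\rm inj}\le\Lambda(\omega^8+s)^2$ and $\|e(s)\|\le\Lambda\omega^{1/4}$.

In either norm, Taylor's formula and (B.4) imply
$$
\|e'(s)\|\le\frac{\|e(s+\tau)\|+\|e(s)\|}{\tau}+\Lambda\tau .
$$
For $0\le s\le r$, take $\tau=\omega^2$ in the injective norm and $\tau=\omega^{1/8}$ in the flattening norm. Integrating over $[0,r]$ proves both claims. ∎

## Appendix C Proofs for Section 3.2

### C.1 Extracting one layer

Suppose we are given a symmetric tensor
$$
S=\sum_iv_i^{\otimes4}+\sum_{l\ge1}a^{4l}\sum_i(V_le_i)^{\otimes4}+Z,\qquad\|Z\|\le\eta . \tag{C.1}
$$
Here $V=[v_i],V_1,\dots$ are at most $L$ orthogonal matrices with mutual coherence at most $\eta$, and $L\eta$ is below a small constant. We show how to recover $V$ within $C\eta$, up to a signed permutation. Directly from (C.1),
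$$
\|S\|\le C,\qquad\|S(v_i,v_i,\cdot,\cdot)-v_iv_i^\top\|\le C\eta . \tag{C.2}
$$

**Local convergence.** Let $\Phi(q)$ be the normalization of $S(q,q,q,\cdot)$. For unit $q$ near $v_i$, (C.2) gives
$$
S(q,q,q,\cdot)=v_i+O(\eta+\|q-v_i\|^2).
$$
The derivative before normalization is $3v_iv_i^\top+O(\eta+\|q-v_i\|)$. Normalization projects away the direction $\Phi(q)$, so $\Phi$ has derivative $O(\eta+\|q-v_i\|)$. Thus $\Phi$ maps a spherical cap of small constant radius $c_0$ about $v_i$ into itself and contracts it by a factor $1/2$. Call its fixed point $\bar v_i$. By oddness, the same holds near $-v_i$.

**Testing candidates.** Let $q$ be a unit vector and $\tau=(L\eta)^{1/4}$. Components having correlation at most $\tau$ with $q$ contribute at most $C\tau^2$ to $S(q,q,q,q)$. There are at most $L/\tau^2$ other components, and their Gram matrix has norm at most $1+L\eta/\tau^2$. Therefore
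$$
S(q,q,q,q)\le\max\Big\{\max_i\langle v_i,q\rangle^2,\ a^4\Big\}+C\sqrt{L\eta}.
$$
Choose a small constant $c_1$ so that the test $S(q,q,q,q)\ge1-c_1$ accepts only vectors in the caps above. By (C.2), it accepts every unit vector within a smaller constant distance $c_2$ of some $\pm v_i$.

**Generating candidates.** Draw a standard Gaussian matrix $G$ and take a top eigenvector of $S(G,\cdot,\cdot)$. Fix $i$, and write $G=bv_iv_i^\top+G'$, with $b\sim\mathsf N(0,1)$ independent of $G'$.

For symmetric matrices $H_l$, the matrix Gaussian inequality states that $\mathbb E\|\sum g_lH_l\|\le C\sqrt{\log n}\,\|\sum H_l^2\|^{1/2}$ (Tropp, 2012). In our case the last factor is at most $\|S\|$. Hence $\|S(G',\cdot,\cdot)\|\le C\sqrt{\log n}$ with probability at least $1/2$.

For any constant $C_1$, the event $b\ge C_1\sqrt{\log n}$ has probability at least $n^{-C_2}$, with $C_2$ depending on $C_1$. Take $C_1$ large. On the two events together, (C.2) places the eigenvector within $c_2/2$ of $\pm v_i$. Thus $(nL)^C$ trials find an accepted candidate for every $i$, except with probability $1/(Ln^2)$.

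Iterate $\Phi$ on the accepted candidates for $C\log(n/\eta)$ steps, and remove duplicates up to sign. This finds each $\pm\bar v_i$ within $\eta/n$.

**Operator-norm accuracy.** For the analysis only, start the $n$ iterations at the columns of $V$. Let $W$ be the current matrix and $d=\|W-V\|$.

The diagonal of $V^\top W$ is $1+O(d^2)$, and its off-diagonal part has norm $O(d)$. By (A.2), the first sum in (C.1) contributes $V+O(d^2)$ to $S[W]$.

Entrywise, $|V_l^\top W|^{\circ3}\le4|V_l^\top V|^{\circ3}+4|V_l^\top(W-V)|^{\circ3}$. So the second sum contributes $O(\eta+d^3)$. By (2.1), $Z$ contributes $O(\eta)$.

Normalizing the columns therefore gives $d^+\le C(\eta+d^2)$. It follows that $d\le C\eta$ throughout, and $\|[\bar v_i]-V\|\le C\eta$ in the limit. The orthogonal polar factor of the computed matrix has error at most $C\eta$.

### C.2 Proof of Proposition 3.4

The tensor $\widehat T/\kappa$ has the form (C.1), with $V=U_L^\star$ and $\eta=C\delta$. Recover this basis, subtract the sum of the fourth powers of the estimated columns, and divide by $a^4$. By (A.1), the result again has the form (C.1), with $\eta$ multiplied by a constant. Repeating $L$ times proves the proposition. ∎

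## Appendix D Proofs for Sections 3.3 and 3.4

### D.1 Proof of Theorem 3.5

Write $\widehat T-\widetilde T$ as the sum of $M(U^\star)-M(U)$, $E(U^\star)-E(U)$, and the sampling error. Consider their contributions to $P_k$.

Layer $k$ of $M(U^\star)-M(U)$ contributes
$$
e^{\Omega_k}(e^{-\Omega_k})^{\circ3}-I=\Omega_k+O(r^2).
$$
This follows from (A.2), because the diagonal of $e^{-\Omega_k}$ is $1+O(r^2)$.

For $l\ne k$, put $Q=U_l^\top U_k$ and $Q_\star=(U_l^\star)^\top U_k$. Their entries have magnitude at most $3\omega^2$, and $\|Q-Q_\star\|\le r$. Factor the difference of their entrywise cubes and apply (A.1) and (A.2). This gives
$$
\|U_l^\star Q_\star^{\circ3}-U_lQ^{\circ3}\|\le C\omega^2r .
$$
Since $|\lambda_k|^{-1}\le\Lambda$, the other layers contribute at most $\Lambda\omega^2r$ in operator norm. So does the sampling error.

By Proposition 3.3 and (2.1), the remainder contributes operator norm at most $\Lambda\omega^{1/8}r$ and column norm at most $\Lambda\omega^2r$. Altogether,
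$$
\|P_k-\Omega_k\|_\omega\le\Lambda\omega^{1/8}r .
$$
The matrix $\Omega_k$ is feasible in step 3, so $\|\widehat\Omega_k-\Omega_k\|_\omega\le\Lambda\omega^{1/8}r$ as well. Finally,
$$
\Omega_k^+=\log\big(e^{-\widehat\Omega_k}e^{\Omega_k}\big)=\Omega_k-\widehat\Omega_k+O(r^2)
$$
in operator norm. The last term has $\omega$-norm at most $C\omega r$. Our choice of $\omega$ gives $\|\Omega_k^+\|_\omega\le r/2$. ∎

### D.2 Proof of Theorem 3.1

By (A.3), every network satisfies $\mathbb E\|y\|^8\lesssim n^4$. Chebyshev's inequality therefore shows that $\Lambda n^4\eta^{-2}$ samples estimate its fourth cumulant within $\eta/3$ in Frobenius norm, with probability at least $0.9$.

Use several independent batches, and select an estimate lying within $2\eta/3$ of more than half of them. Its error is at most $\eta$, with failure probability exponentially small in the number of batches. We use this estimator for both the data and the simulations, with $\eta=\omega^4\varepsilon/4$.

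Choose $\Lambda_*\ge\omega^{-16}$ large enough to supply the required data. Theorem 3.2 gives $\|\widehat T-M(U^\star)\|\le\Lambda\omega^4$. Proposition 3.4 then gives operator-norm error $\Lambda\omega^4$. After absorbing the signed permutations into $U^\star$, we have $U_k^\star=U_ke^{\Omega_k}$ with $\|\Omega_k\|_\omega\le\omega^2$.

Apply Theorem 3.5 with $r=\omega^2,\omega^2/2,\dots$, stopping when $r\le\varepsilon/2$. Return $\widehat A_k=U_{k+1}^\top U_k$, whose error is at most $\varepsilon$. Using $C\log n$ data batches and $C\log(n/\varepsilon)$ batches per simulation makes the total failure probability at most $1/n$.

The running time is polynomial in $n$, $\Lambda_*$, and $1/\varepsilon$. If $L\ge2$, then $\mu\ge n^{-1/2}$, so the hypothesis forces $\Lambda_*\le\sqrt n$. If $L=1$, then $\Lambda_*$ is polylogarithmic. ∎

### D.3 Proof of Proposition 3.6

Draw $A_1,A_1',A_2,\dots,A_L$ independently from Haar measure. Consider the two networks that differ only in using $A_1$ or $A_1'$. Spherical tail bounds give the stated coherence for both, with high probability.

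For fixed signed permutations $\Pi,\Pi'$, the event $\|A_1'-\Pi A_1\Pi'\|\le1$ forces the trace of a Haar matrix to be at least $n/2$. This has probability at most $2e^{-cn^2}$, by concentration on the two components of the orthogonal group. A union bound excludes all pairs $\Pi,\Pi'$. Fix networks with these properties. An estimator with error $1/2$ then distinguishes them.

Couple the networks using the same Gaussian variables. Then
$$
\mathbb E\|h_{L-1}-h'_{L-1}\|^2\le4n\beta^{2(L-2)} .
$$
The output is a function of $\alpha h_{L-1}+\sigma\xi_L$. Convexity of relative entropy and data processing bound the relative entropy of $m$ outputs by
$$
2m(\alpha/\sigma)^2n\beta^{2(L-2)} .
$$
By Pinsker's inequality, this must exceed a positive constant for the estimator to succeed on both networks. ∎
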